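# The Value of Ordering Contexts in Stochastic Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active context sampling reduces regret in stochastic contextual linear bandits by changing how often each context is observed. Often that mix is fixed, and the learner controls only the *order* in which contexts are served. We study what this control is worth on a given instance of dimension $d$. For simple regret, we prove that ordering improves the minimax rate by a factor of at most $O(d^{1/4})$, and we construct an instance attaining this factor up to logarithms. For cumulative regret, ordering is worth strictly more. We construct an instance on which one fixed order permits regret $\tilde O(\sqrt T)$, while every algorithm facing a random order suffers $\tilde\Omega(d^{3/10}\sqrt T)$. We also show that the cumulative gain is at most $O(\sqrt{d\log T})$.

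## 1 INTRODUCTION

In a stochastic contextual linear bandit (SCLB), contexts follow a distribution $p$ and mean rewards are linear in known $d$-dimensional features. Most algorithms are *passive*: they serve contexts as they arrive. Brunskill, Karmarkar and Li (2026) allow the learner to choose its contexts. Their algorithm, Active-SCLB, draws i.i.d. samples from a reweighted distribution and improves the standard simple regret bound by up to $\sqrt d$.

Choosing contexts confers two powers: deciding how often each one appears, and deciding when. Active-SCLB uses only the first. Many practitioners have only the second:

- **Trials with a fixed cohort.** Enrollment must reflect the population, but investigators decide which subgroups are treated first.
- **Staged rollouts.** Every customer is eventually served, but the provider sets the schedule.

This raises the following question.

> *If the mix of contexts cannot be changed, how much can be gained by choosing their order?*

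The question also applies to cumulative regret. Brunskill et al. (2026, Appendix B.4) argue that context selection is meaningful only for pure exploration, because an unrestricted learner could keep its cumulative regret low by serving one context forever. Fixing the mix removes that option.

One might expect the gain to be a constant, since a passive learner has seen about half of every context by time $T/2$. We show that it can be polynomial in $d$.

**Our contributions.**

- We prove that ordering improves minimax simple regret by at most $7d^{1/4}$, on every instance and at every sufficiently long horizon (Theorem 4.1). The exponent $1/4$ is attained (Theorem 5.1(i)).
- We construct an instance on which ordering improves minimax cumulative regret by $\tilde\Omega(d^{3/10})$ (Theorem 5.1(ii)). With the mix held fixed, context selection can therefore help cumulative regret more than it can ever help pure exploration.
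- We bound the cumulative gain by $O(\sqrt{d\log T})$ (Theorem 4.2). The exact cumulative exponent remains open.

## 2 RELATED WORK

An instance consists of finite sets $\mathcal X,\mathcal A$, features $\phi(x,a)$ spanning $\mathbb R^d$, and a distribution $p$ with smallest mass $p_{\min}>0$. All of these are known. Playing $(x,a)$ returns $\phi(x,a)^\top\theta$ plus independent $\mathcal N(0,1)$ noise. Mean rewards lie in $[0,1]$, so the unknown parameter ranges over
$$\Theta=\{\theta:\ 0\le\phi(x,a)^\top\theta\le1\text{ for all }x,a\}.$$
Let $\Delta_\theta(x,a)=\max_{a'}\phi(x,a')^\top\theta-\phi(x,a)^\top\theta$. Cumulative regret is $\sum_{t\le T}\Delta_\theta(x_t,a_t)$. The simple regret of an output policy $\hat\pi$ is $\mathbb E_{x\sim p}\Delta_\theta(x,\hat\pi(x))$.

We consider horizons $T\ge2$ for which every $Tp(x)$ is an integer. A *passive* learner receives i.i.d. contexts from $p$. An *ordered* learner chooses contexts adaptively but must serve each $x$ exactly $Tp(x)$ times. Both choose actions adaptively. For a fixed instance, $\mathrm{SR}^{\rm pas}_T,\mathrm{SR}^{\rm ord}_T,\mathrm{CR}^{\rm pas}_T,\mathrm{CR}^{\rm ord}_T$ denote the minimax expected simple and cumulative regrets over $\Theta$.

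Zanette et al. (2021) and Li et al. (2022) study passive exploration in SCLBs. The gains of Brunskill et al. (2026) come from reweighting. So do those of Shahverdikondori et al. (2026), who show that history-dependent allocation does not improve the minimax rate when contexts share no parameters. Maiti et al. (2026) separate adaptive from non-adaptive choice of *actions* in linear bandits. Our separations hold even though both learners choose actions adaptively.

Choosing the order of examples is known as self-directed learning (Goldman and Sloan, 1994). For halfspaces on $n$ random points of the sphere, Diakonikolas et al. (2023) reduce $\Omega(d\log n)$ mistakes to $O(d\log\log n)$. Kontonis et al. (2023) study regression. These works assume full feedback. To our knowledge, neither a polynomial gain from ordering nor a sharp limit on it was known for SCLBs.

We borrow several tools. Lemma 3.1 is the classical comparison of Gaussian experiments (Hansen and Torgersen, 1974), and its adaptive use resembles that of Smith and Thakurta (2022). Lemma 3.2 is the Kiefer–Wolfowitz theorem with a fixed marginal (Cook and Thibodeau, 1980). Theorem 4.2 uses determinant doubling (Abbasi-Yadkori et al., 2011). Our instance combines pointer chasing (Nisan and Wigderson, 1993), a random code in the spirit of tree codes (Schulman, 1996), and nearly orthogonal features (Lattimore et al., 2020).

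## 3 APPROACH OVERVIEW

For the upper bounds, a passive learner simulates an ordered one. It cannot afford to wait for each requested context. It therefore keeps a *reserve* of information about $\theta$, answers requests from the reserve, and occasionally collects data to replace what it has spent.

**Notation.** We write $[n]=\{1,\dots,n\}$, $[i,j]$ for an integer interval, $\preceq$ for the Loewner order, and $\|v\|_M^2=v^\top Mv$. For weights $w\ge0$, let $\Sigma_w=\sum_{x,a}w(x,a)\phi(x,a)\phi(x,a)^\top$. A *sample of precision $V$* is a draw from $\mathcal N(V\theta,V)$. A reward multiplied by its feature $\phi$ is a sample of precision $\phi\phi^\top$, and adding independent samples adds their precisions. Implied constants are absolute, and tildes hide logarithms of $d$ and $T$.

We use three facts, proved in Appendix B.1.

**Lemma 3.1 (Splitting).** *If $0\preceq U\preceq V$, a sample of precision $V$ can be split into independent samples of precisions $U$ and $V-U$ without knowing $\theta$.*

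With $U=\varepsilon^2\phi\phi^\top$, the first piece equals $\varepsilon\phi$ times a $\mathcal N(\varepsilon\phi^\top\theta,1)$ variable. This is a reward under the parameter $\varepsilon\theta$. The remainder is independent of that reward, so the operation can be repeated for adaptively chosen features.

**Lemma 3.2 (Passive design).** *There is a distribution $w^\circ$ on $\mathcal X\times\mathcal A$ with context marginal $p$ such that $\Sigma:=\Sigma_{w^\circ}$ satisfies $\mathbb E_{x\sim p}\max_a\|\phi(x,a)\|^2_{\Sigma^{-1}}\le d$.*

Let $m_0=\lceil(12d^2+32\log T)/p_{\min}\rceil$. Call a block of $m\ge m_0$ passive rounds *typical* if every $x$ appears at least $mp(x)/2$ times. By Chernoff's bound and $|\mathcal X|\le T$, a fixed collection of at most $T$ blocks is entirely typical with probability at least $1-T^{-2}$.

**Lemma 3.3 (Collecting a sample).** *Suppose $\sum_aw(x,a)\le mp(x)/4$ for every $x$. In a typical block, a passive learner can obtain a sample of precision $\Sigma_w$. The rounds it uses have total regret at most $\sum_{x,a}w(x,a)\Delta_\theta(x,a)+3d^2|\mathcal X|$.*

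A reserve built from $B$ blocks will need about $d/B$ refills. Taking $B\approx\sqrt d$ costs a factor $\sqrt d$ in samples, which is a factor $d^{1/4}$ in regret.

## 4 MAIN RESULT

**Algorithm 1 (Passive simulation).** The input is an ordered learner with horizon $T$. Set $B=\lceil\sqrt d\rceil$, $m=\lfloor T/(3B)\rfloor$ and $\varepsilon^2=m/(4T)$.

1. Spend $2B$ blocks of length $m$ on the weights $(m/4)w^\circ$. This gives a reserve of precision $2B\varepsilon^2T\Sigma$.
2. Run the ordered learner. Answer each requested feature $\phi_t$ by splitting precision $\varepsilon^2\phi_t\phi_t^\top$ from the reserve.
3. Whenever $\sum_t\|\phi_t\|^2_{\Sigma^{-1}}$, summed since the last refill, reaches $BT$, pause. Spend one block collecting the precision used since that refill, and add it to the reserve.
4. Return the ordered learner's policy.

**Theorem 4.1.** *For every instance and every $T\ge6\sqrt d\,m_0$,*
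$$\mathrm{SR}^{\rm pas}_T\le7d^{1/4}\,\mathrm{SR}^{\rm ord}_T+T^{-2}.$$

*Proof.* Condition on a context sequence for which all $3B$ blocks are typical. By Lemma 3.2, each request has $\|\phi_t\|^2_{\Sigma^{-1}}\le d/p_{\min}\le BT$. These quantities therefore sum to at most $2BT$ between refills. Over such a stretch, $\sum_t\phi_t\phi_t^\top\preceq2BT\Sigma$, so the reserve never runs out.

The ordered learner requests $x$ exactly $Tp(x)$ times. Each refill thus puts weight at most $\varepsilon^2Tp(x)=mp(x)/4$ on $x$, and Lemma 3.3 applies. Moreover,
$$\sum_{t\le T}\|\phi_t\|^2_{\Sigma^{-1}}\le T\,\mathbb E_{x\sim p}\max_a\|\phi(x,a)\|^2_{\Sigma^{-1}}\le dT.$$
Hence there are at most $d/B\le B$ refills, and the algorithm finishes within $T$ rounds.

The simulated run has exactly the law of a real run under $\varepsilon\theta\in\Theta$. Since $\Delta_\theta=\Delta_{\varepsilon\theta}/\varepsilon$, the regret grows by the factor $1/\varepsilon\le\sqrt{24B}\le7d^{1/4}$. Atypical sequences contribute at most $T^{-2}$. $\square$

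The proof does not require the deployment distribution to equal the sampling distribution. It therefore also limits what ordering can add to any reweighting with full support.

For cumulative regret, Step 1 can be too expensive because $w^\circ$ plays poor actions. Building the reserve from the ordered learner's own past actions gives the following bound (Appendix B.2).

**Theorem 4.2.** *For every instance and horizon,*
$$\mathrm{CR}^{\rm pas}_T=O\Big(\sqrt{d\log T}\;\mathrm{CR}^{\rm ord}_T+\frac{d^3\log^2T}{p_{\min}}\Big).$$

## 5 ORDERED VS PASSIVE SAMPLING

We now show that Theorem 4.1 is tight, and that its analogue for cumulative regret is false.

**Theorem 5.1.** *For every large $d$, there are two instances of dimension at most $d$ with the following properties for all $T\ge d^4$.*

*(i) On the first,*
$$\mathrm{SR}^{\rm ord}_T=O\Big(\frac{\log T}{\sqrt T}\Big),\qquad\mathrm{SR}^{\rm pas}_T=\Omega\Big(\frac{d^{1/4}}{\sqrt T\log^2d}\Big).$$

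*(ii) On the second,*
$$\mathrm{CR}^{\rm ord}_T=O(\sqrt T\log T),\qquad\mathrm{CR}^{\rm pas}_T=\Omega\Big(\frac{d^{3/10}\sqrt T}{\log^2d}\Big).$$

*The ordered bounds use one order fixed in advance. The passive bounds hold even if the whole context sequence is disclosed at the start.*

The instances hide a trail through $D$ tables, each with $k$ cells. Every cell holds a $b$-bit message. The messages found so far determine which cell to read in the next table, and table $j$ can be read only in context $j$. A further context pays a bonus for naming the whole trail.

Fix $\eta=1/400$, a large integer $D$, and an integer $\ell\in[D^{2/3},D]$. Let $k$ be the least power of two with $k\ge\ell/\eta$. Set
$$b=\lceil4\log_2(8kD)\rceil,\qquad q=Dkb,\qquad\mathcal K=\mathbb F_2^{\log_2k}.$$
A *trail* is a sequence $y=(y_1,\dots,y_D)\in(\mathbb F_2^b)^D$.

**Lemma 5.2 (Codes).** *The following objects exist.*

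*(a) Linear maps $\alpha_j(y)\in\mathcal K$, called addresses, where $\alpha_j$ depends only on $y_1,\dots,y_{j-1}$. Whenever $U\subseteq[i,D]$ satisfies $|U\cap[i,j]|\ge(j-i+1)/4$ for all $j\in[i,D]$, the map $(y_u)_{u\in U}\mapsto(\alpha_j(y))_{j>i}$ is onto, for any fixed values of the other messages.*

*(b) Unit vectors $v_y\in\mathbb R^q$ with $|\langle v_y,v_{y'}\rangle|\le1/2$ for $y\ne y'$. If $y$ is uniform on any affine subspace of dimension at least $b$, then $\mathbb E\,v_yv_y^\top\preceq(4/q)I$.*

**Definition 5.3.** The instance $\mathcal B_{D,\ell}$ has *level* contexts $1,\dots,D$, each of probability $1/(D^2+D)$, and a context $0$ of probability $D/(D+1)$. The parameter consists of a scale $\theta_0$, bit values $\beta_{j,c,e}$, markers $\zeta_{j,c}$, and a vector $\vartheta\in\mathbb R^q$. Here $j\in[D]$, $c\in\mathcal K$ and $e\in[b]$.

For a trail $y$ and a vector $g$ of address guesses, define the linear forms
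$$\psi_y=\theta_0-\langle v_y,\vartheta\rangle,\qquad\tau_j(g)=\frac1{\sqrt\ell}\sum_{u=\max(1,j-\ell)}^{j-1}(\theta_0-\zeta_{u,g_u}).$$
We call $\tau_j(g)$ the *toll*. Each action is specified by its mean reward, a linear form in $\theta$.

| Context | Action | Mean reward |
|---|---|---|
| any | default | $3\sqrt\ell\,\theta_0$ |
| $j\ge1$ | probe $(c,e,\sigma,g)$, $\sigma=\pm1$ | $3\sqrt\ell\,\theta_0-\tau_j(g)-(\theta_0-\sigma\beta_{j,c,e})$ |
| $0$ | claim $y$ | $3\sqrt\ell\,\theta_0+(\theta_0-8\sqrt\ell\,\psi_y)/D$ |

Finally, consider these inequalities, for all values of the indices:
$$|\beta_{j,c,e}|\le\theta_0,\qquad0\le\zeta_{j,c}\le\theta_0,\qquad0\le\psi_y\le2\theta_0,\tag{1}$$
$$\tau_j(\alpha(y))\le2\sqrt\ell\,\psi_y,\qquad\theta_0-(-1)^{y_{j,e}}\beta_{j,\alpha_j(y),e}\le4\psi_y.\tag{2}$$
Write them as linear constraints $f(\theta)\ge0$. For each one, add to context $0$ an *auxiliary action* with mean $D^{-3}f(\theta)$. Pad the menus with copies of the default, and restrict to the span of the features.

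Because mean rewards are nonnegative, every $\theta\in\Theta$ satisfies (1) and (2). Each $f(\theta)$ is then at most $8\sqrt\ell\,\theta_0$. It follows that only a claim can beat the default, and it does so by at most $\theta_0/D$. By (2), a claim that beats the default has a trail that is cheap and easy to read.

Write $T=(D^2+D)N$, and assume $N\ge D^3$.

**Lemma 5.4.** *On $\mathcal B_{D,\ell}$, the order $1,2,\dots,D,0$ permits cumulative regret $O(\sqrt T\log T)$ and simple regret $O(\log T/\sqrt T)$.*

**Lemma 5.5.** *On $\mathcal B_{D,\ell}$, $\mathrm{CR}^{\rm pas}_T=\Omega(\sqrt{DT}/b)$. If $\ell=D$, then also $\mathrm{SR}^{\rm pas}_T=\Omega(\sqrt{D/T}/b)$.*

The intuition is as follows. A passive learner who follows the trail wastes a factor $D$ waiting for the right level. It can avoid waiting by reading all $k$ cells of each table, so for simple regret we need $k\approx D$. For cumulative regret, reading far ahead also incurs a toll of about $\sqrt\ell\,\theta_0$ per probe. Then $k\sqrt\ell\approx D$ suffices, and the tables can be smaller.

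*Proof of Theorem 5.1.* The dimension is at most $1+Dkb+Dk+q=O(D\ell\log D)$. For (i), take $\ell=D\asymp(d/\log d)^{1/2}$. For (ii), take $D\asymp(d/\log d)^{3/5}$ and $\ell=\lceil D^{2/3}\rceil$. In both cases $b=O(\log d)$, and $T\ge d^4$ implies $N\ge D^3$. Apply Lemmas 5.4 and 5.5. $\square$

## 6 DISCUSSION

Active context sampling can give polynomial gains without any reweighting. For simple regret, the largest such gain is $\tilde\Theta(d^{1/4})$. For cumulative regret, it is polynomially larger.

We note two limitations. First, we place the cumulative exponent only in $[3/10,1/2]$. Second, our instances have exponentially many actions and rely on mean rewards being nonnegative. We make no separation claim for small action sets or for means in $[-1,1]$. The upper bounds hold for any parameter set with bounded means that is closed under shrinking toward zero, but they use Gaussian noise.

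## A ORGANIZATION OF THE APPENDIX

Appendices B.1 and B.2 complete the upper bounds. Appendix B.3 constructs the codes. Appendices B.4 and B.5 analyze the ordered and passive learners on $\mathcal B_{D,\ell}$.

## B OMITTED PROOFS

### B.1 Proofs for Section 3

*Proof of Lemma 3.1.* Let $Z$ be the given sample and $V^+$ the pseudoinverse. Since $0\preceq U\preceq V$, we have $UV^+V=U$ and $UV^+U\preceq U$. Set $Z_1=UV^+Z+\xi$, where $\xi\sim\mathcal N(0,U-UV^+U)$ is independent of $Z$. Then $\mathbb EZ_1=U\theta$ and $\mathrm{Cov}(Z_1)=\mathrm{Cov}(Z_1,Z)=U$. Hence $Z_1$ and $Z-Z_1$ are independent and have the required laws. $\square$

*Proof of Lemma 3.2.* Let $w^\circ$ maximize $\log\det\Sigma_w$ over distributions with marginal $p$. First-order optimality gives $\mathrm{tr}(\Sigma^{-1}\Sigma_w)\le d$ for every such $w$. Choose $w$ to play a maximizer of $\|\phi(x,a)\|_{\Sigma^{-1}}$ in each context. $\square$

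*Proof of Lemma 3.3.* For each $x$, apply Carathéodory's theorem for cones to the vectors $(1,\phi,\phi\phi^\top)$. This moves $w(x,\cdot)$ onto at most $3d^2$ actions while preserving its mass, its regret and its precision. Round the weights up. Context $x$ now needs at most $mp(x)/4+3d^2\le mp(x)/2$ rounds, and rounding adds at most $3d^2$ regret. Discard the excess precision using Lemma 3.1. $\square$

### B.2 Proof of Theorem 4.2

Fix an ordered learner with worst-case cumulative regret $\mathcal R$. Let $B=1+\lceil d\log_2(1+T)\rceil$. The bound is trivial if $T\le Bm_0$, so assume otherwise. The passive learner works in epochs of $B$ blocks, with block lengths $m=m_0,2m_0,4m_0,\dots$. In the analysis we complete the last epoch, which has $m\le2T/B$. Atypical blocks contribute $O(1)$ regret in expectation.

**The simulation.** Each epoch simulates a full run of the ordered learner under $\varepsilon\theta$, where $\varepsilon^2=m/(16T)$. Define
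$$H_0=(d/p_{\min})\Sigma,\qquad H_t=H_0+\sum_{s\le t}\phi_s\phi_s^\top.$$
By Lemma 3.2, every feature satisfies $\phi\phi^\top\preceq H_0$. At the start, and whenever $\det H_t$ has more than doubled since the last refill, replace the reserve by a fresh sample of precision $2\varepsilon^2H_t$. The corresponding weights have mass at most $4\varepsilon^2Tp(x)=mp(x)/4$ on $x$, so each refill takes one block. Since $H_T\preceq(1+T)H_0$, at most $B$ blocks are needed.

Suppose the last refill followed request $s$ and none was triggered through request $t-1$. Then $H_{t-1}\succeq H_s$ and $\det H_{t-1}\le2\det H_s$, which imply $H_{t-1}\preceq2H_s$. Thus $H_t-H_s\preceq H_s+H_0\preceq2H_s$, and the reserve suffices.

**The regret.** Measured under $\theta$, the simulated actions have expected total regret at most $\mathcal R/\varepsilon$. By Lemma 3.3, each refill therefore costs at most $2\varepsilon\mathcal R+O(d^2/p_{\min})$ in expectation.

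In every round not needed for a refill, play a uniformly random one of the actions that the previous epoch's simulation used in the current context. This policy has expected regret at most $\sqrt2\,\mathcal R/(\varepsilon T)$ per round.

After the first epoch, each block thus costs $O(\mathcal R\sqrt{m/T}+d^2/p_{\min})$. Summing over blocks and epochs gives
$$O\big(\sqrt B\,\mathcal R+Bd^2\log T/p_{\min}\big).$$
The first epoch costs at most $Bm_0$. $\square$

### B.3 Proof of Lemma 5.2

(a) Let $\alpha_j(y)=\sum_{u<j}G_{ju}y_u$, with independent uniform binary matrices $G_{ju}$. If surjectivity fails for $(i,U)$, then for some $L\ge1$ there are $\lambda_{i+1},\dots,\lambda_{i+L}\in\mathcal K$, with $\lambda_{i+L}\ne0$, such that
$$\sum_{u<j\le i+L}\lambda_j^\top G_{ju}=0\qquad\text{for all }u\in U\cap[i,i+L-1].$$
For fixed $\lambda$, the left sides are independent uniform vectors in $\mathbb F_2^b$, and there are at least $L/4$ of them. There are at most $k^L$ choices of $\lambda$ and $2^L$ choices of $U\cap[i,i+L-1]$. The total failure probability is at most
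$$D\sum_{L\ge1}(2k\,2^{-b/4})^L\le D\sum_{L\ge1}(4D)^{-L}<1.$$

(b) Give each $v_y$ independent entries $\pm q^{-1/2}$. By Hoeffding's inequality, the inner product condition fails with probability at most $4^{Db}\cdot2e^{-q/8}=o(1)$.

An $n\times q$ matrix of independent signs has norm at most $2\sqrt n$ with probability $1-2e^{-\Omega(n)}$, provided $n/q$ exceeds an absolute constant (Vershynin, 2012, Theorem 5.39). Apply this with $n=2^b\ge(8kD)^4$ to each of the at most $2^{Db(b+1)}$ affine subspaces of dimension $b$. The union bound is $o(1)$. Larger subspaces are disjoint unions of these. $\square$

### B.4 Proof of Lemma 5.4

Call a claim *profitable* if it beats the default. A profitable $y$ has $\psi_y<\theta_0/(8\sqrt\ell)$, so (2) gives
$$\tau_j(\alpha(y))\le\theta_0/4,\qquad(-1)^{y_{j,e}}\beta_{j,\alpha_j(y),e}\ge\theta_0/2>0.\tag{3}$$
The second inequality determines $y$ level by level. Hence at most one claim is profitable.

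Let $\Lambda=10^4\log T$ and $\rho=4\sqrt{b\Lambda/N}$. We work on the event that each average of $\nu$ fresh rewards used below is within $\sqrt{6\log T/\nu}$ of its mean. The complement has probability $O(T^{-2})$.

**Estimating the scale.** Spend $\lfloor N/2\rfloor$ rounds of context 1 on the default. This gives $\hat\theta_0$ with error at most $\rho/20$. If $\hat\theta_0\le\rho$, play the default forever. The regret is then at most $D^2N\cdot2\rho/D=O(\sqrt T\log T)$.

**Following the trail.** Otherwise $\hat\theta_0\in[0.9\theta_0,1.1\theta_0]$. Set $\nu=\lceil\Lambda/\hat\theta_0^2\rceil\le N/(8b)$. At level $j$, compute the addresses $\hat\alpha_1,\dots,\hat\alpha_j$ from the messages read so far. Play the default and each of the $2b$ probes $(\hat\alpha_j,e,\pm1,\hat\alpha)$ for $\nu$ rounds. This estimates their means to within $\theta_0/20$. Use the default in the level's remaining rounds.

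The average regret of these probes is $\gamma_j=\tau_j(\hat\alpha)+\theta_0$, which we have estimated to within $\theta_0/10$. If the estimate exceeds $2\hat\theta_0$, abort and play the default forever. Otherwise set $(-1)^{\hat y_{j,e}}$ to the sign whose probe had the larger average.

If a profitable claim exists, (3) shows by induction that the learner recovers it and never aborts. In all cases, a completed level has $\gamma_j\le2.3\theta_0$, and an aborted level has $\gamma_j\le(\sqrt\ell+1)\theta_0$. The total cost of probing is
$$O(Db\nu\theta_0)=O(Db\Lambda/\rho)=O(\sqrt T\log T).$$

**Collecting the bonus.** If the learner aborted, the default is optimal in context $0$. Otherwise either the default or the claim $\hat y$ is optimal. Run UCB on these two actions. With means in $[0,1]$ and unit Gaussian noise, its regret is $O(\sqrt{T\log T})$ (Lattimore and Szepesvári, 2020, Theorem 7.2).

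For simple regret, output for each context a uniformly random one of the actions played there. The expected simple regret is the expected cumulative regret divided by $T$. $\square$

### B.5 Proof of Lemma 5.5

Divide the rounds into $R=\lceil\eta D\rceil$ *phases* of nearly equal length, and let $n=\lceil3N/R\rceil\ge D^2$. By Chernoff's bound, with probability at least $0.9$, context $0$ occurs at least $T/2$ times and no level occurs more than $n$ times in any phase. Fix such a context sequence.

**Step 1: the prior.** Fill all cells with independent uniform messages $Y_j(c)\in\mathbb F_2^b$. Define the true trail recursively by $\alpha_j^*=\alpha_j(y^*)$ and $y_j^*=Y_j(\alpha_j^*)$. With $h=\eta/(b\sqrt n)$, set
$$\theta_0=h,\qquad\beta_{j,c,e}=h(-1)^{Y_j(c)_e},\qquad\zeta_{j,c}=h\,\mathbf 1[c=\alpha^*_j],\qquad\vartheta=hv_{y^*}.$$
For $y=y^*$, both sides of each inequality in (2) vanish. For $y\ne y^*$, we have $\psi_y\in[h/2,3h/2]$, which implies (2). So (1) and (2) hold, all means lie in $[0,4\sqrt\ell\,h]\subseteq[0,1]$, and $\theta\in\Theta$.

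A probe at level $j$ makes one *guess* at each of the preceding $\ell$ levels, or at all preceding levels if there are fewer. Each wrong guess costs $h/\sqrt\ell$. In context $0$, every action other than the claim $y^*$ costs at least $h/D$.

**Step 2: opening cells.** Replace each probe's reward by two independent observations: a *bit reading* $\mathcal N(\beta_{j,c,e},1/2)$ and a *toll reading* $\mathcal N(\tau_j(g),1/2)$. This only helps the learner.

By Pinsker's inequality, the two possible laws of a bit's first $2n$ readings are within total variation $2h\sqrt n=2\eta/b$. Multiply their common parts over the $b$ bits of a cell. The joint law of those readings can then be written as $(1-2\eta)\mu+2\eta\mu'$, where $\mu$ does not depend on the cell's message.

Accordingly, declare each cell *open from the start* independently with probability $2\eta$. Draw the first $2n$ readings per bit from $\mu'$ for these cells, and from $\mu$ for all others. Also open a cell at the end of the phase in which it receives its $(n+1)$st probe.

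A cell that is closed when a phase begins has received at most $2n$ probes when the phase ends. Bit readings during a phase therefore depend on $Y$ only through cells that are already open. Let $\mathcal O_r$ list the cells open after phase $r$, with their messages. Let $\omega$ collect all random seeds other than $Y$, including the learner's.

**Step 3: the frontier.** Level $j$ is *exposed* if its cell $\alpha_j^*$ is open. Call $i$ a *good start* if at least half the levels in $[i,j]$ are unexposed, for every $j\in[i,D]$. Let $F_r$ be the least good start after phase $r$, or $D+1$ if there is none. Then $F_0\le F_1\le\cdots$.

Phase $r+1$ is *live* if $F_r\le D/2$. It is *early for $j$* if it is live and $F_r<j$. Each of these properties holds on an initial segment of phases.

Let $\mathbb P$ be the true law. Define $\mathbb Q$ by generating rewards of claims as if $\vartheta=0$, and rewards of auxiliary actions with mean zero. Define $\mathbb Q_j$ from $\mathbb Q$ by also generating toll readings as if $\zeta_{j,\cdot}=0$. Under $\mathbb Q$, everything the learner does through phase $r+1$ is determined by $(\omega,\alpha^*,\mathcal O_r)$. Under $\mathbb Q_j$, it is determined by $(\omega,\alpha^*_{-j},\mathcal O_r)$, where $\alpha^*_{-j}$ omits $\alpha_j^*$.

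**Claim.** *(a) Under $\mathbb Q$, given $(\omega,\alpha^*,\mathcal O_r)$ with $F_r\le D/2$, the trail $y^*$ is uniform on an affine subspace of dimension at least $b$.*

*(b) If $(z_c)_{c\in\mathcal K}$ are nonnegative functions of $(\omega,\alpha^*_{-j},\mathcal O_r)$, then*
$$\mathbb E_{\mathbb Q_j}\big[z_{\alpha_j^*}\mathbf 1[F_r<j]\big]\le\frac1k\,\mathbb E_{\mathbb Q_j}\sum_cz_c.$$

*Proof.* Fix $\omega$, an address vector $a$, and a list $o$ consistent with the opening rule for these values. Under $\mathbb Q_j$, consistency does not depend on $a_j$. Put $y^a_u=Y_u(a_u)$. Then
$$\{\alpha^*=a,\ \mathcal O_r=o\}=\{Y\text{ agrees with }o\}\cap\{\alpha(y^a)=a\}.\tag{4}$$
Let $U$ be the set of levels $u$ whose cell $a_u$ is absent from $o$. Given that $Y$ agrees with $o$, the messages $y^a_u$ for $u\in U$ are independent and uniform, and the others are fixed.

For (a), we have $|U|\ge D/4$, while $\alpha(y^a)=a$ imposes at most $D\log_2k$ linear equations. The solution space has dimension at least $D(b/4-\log_2k)\ge b$.

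For (b), suppose some $i<j$ is a good start when level $j$ is counted as unexposed. This condition depends only on $(a_{-j},o)$ and is implied by $F_r<j$. The set $U'=(U\cap[i,D])\setminus\{j\}$ does not depend on $a_j$. It contains at least $\max(1,L/2-1)\ge L/4$ of the first $L$ levels from $i$.

Condition on all cells other than $(u,a_u)$ for $u\in U'$. The address equations in (4) with index at most $i$ involve neither $a_j$ nor the remaining cells. By Lemma 5.2(a), the other equations hold with probability exactly $k^{-(D-i)}$. So the probability of (4) does not depend on $a_j$, and $\alpha_j^*$ is conditionally uniform. $\square$

**Step 4: early guesses and probes rarely succeed.** Let $W=\ell^2n$, and define:

- $W_j$, the number of guesses at level $j$ made in phases early for $j$;
- $Z_j$, the number of correct guesses among the first $\min(W_j,W)$ of these;
- $E_j$, the event that $\alpha_j^*$ is among the first $2\ell$ cells of level $j$ to receive an $(n+1)$st probe, and that this probe occurs in a phase early for $j$ and before the $W$th guess at level $j$.

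Summing part (b) of the Claim over phases gives $\mathbb E_{\mathbb Q_j}Z_j\le W/k$ and $\mathbb Q_j(E_j)\le2\ell/k$.

Now compare $\mathbb Q_j$ and $\mathbb Q$ as joint laws of $Y$, the initial openings, the learner's coins and the observations. Stop at the $W$th guess at level $j$ or at the end of the phases early for $j$, whichever comes first. The laws differ only at correct guesses of $\alpha_j^*$, and each contributes $h^2/\ell$ to the relative entropy. Hence
$$\mathrm{KL}(\mathbb Q_j\|\mathbb Q)=\frac{h^2}{\ell}\,\mathbb E_{\mathbb Q_j}Z_j\le\frac{h^2n\ell}k\le\eta^2.$$
Pinsker's inequality gives $\mathbb E_{\mathbb Q}Z_j\le2\eta W$ and $\mathbb Q(E_j)\le3\eta$.

Let $M$ count the levels that are exposed from the start or satisfy $E_j$. Then $\mathbb E_{\mathbb Q}M\le5\eta D$. By Markov's inequality, with $\mathbb Q$-probability at least $3/4$,
$$M\le40\eta D\qquad\text{and}\qquad\sum_jZ_j\le16\eta DW.\tag{5}$$

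**Step 5: a fast frontier is expensive.** Put $S=\sum_j\min(W_j,W)/W$. Call $j$ *lucky* if it is exposed from the start, or becomes exposed at the end of a phase early for $j$. A lucky level not counted by $M$ either has $W_j\ge W$ or receives more than $2\ell n$ probes in phases early for it. At most $S$ levels are of the first kind.

To count the second kind, consider a probe at level $j$ in a phase $r+1$ early for $j$. Call it *near* if $j\le F_r+\ell$, and *far* otherwise. There are at most $\ell nR$ near probes, so at most $R$ levels receive more than $\ell n$ of them.

Let $X_j$ count the far probes at level $j$. A far probe contributes to $W_u$ for every $u\in[j-\ell,j-1]$. Therefore
$$\sum_{u<j\le u+\ell}\min(X_j,\ell n)\le\min(W_u,W).$$
Summing over $u$ gives $\ell\sum_j\min(X_j,\ell n)\le SW$. Thus at most $S$ levels have $X_j\ge\ell n$. In total, at most $M+2S+R$ levels are lucky.

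Set $F_{-1}=1$. After phase $r$, each $i<F_r$ begins an interval in which more than half the levels are exposed. The shortest such interval ends before $F_r$, because $F_r$ is a good start or equals $D+1$. Tiling with these intervals shows that at least half of $[F_{r-1},F_r-1]$ is exposed.

Let $R'$ be the number of live phases. For $1\le r\le R'$, every exposed level in that interval is lucky, except possibly $F_{r-1}$. For $r=0$ there is no exception. Summing over $r$,
$$F_{R'}\le1+2R+2(M+2S+R).\tag{6}$$

Assume (5). If $S\le20\eta D$, then (6) gives $F_{R'}\le1+168\eta D\le D/2$, and so $R'=R$. If $S>20\eta D$, the learner makes at least $SW-\sum_jZ_j\ge4\eta DW$ wrong guesses in live phases. When $\ell=D$ the second case is impossible, because $W_j\le\ell nR$ gives $S\le R$.

By part (a) of the Claim, the $\mathbb Q$-expected number of correct claims in live phases is at most $2^{-b}T$. Likewise, the probability that $F_R\le D/2$ and $\hat\pi(0)$ is the correct claim is at most $2^{-b}$. Hence, with $\mathbb Q$-probability at least $3/4-5\cdot2^{-b}\ge0.7$, one of the following holds:

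- **(A)** At least $4\eta DW$ wrong guesses are made in live phases.
- **(B)** All phases are live, the claim $y^*$ is played at most $T/4$ times, and $\hat\pi(0)$ is not that claim.

When $\ell=D$, event (B) alone has this probability.

**Step 6: returning to the true law.** Compare $\mathbb Q$ with $\mathbb P$ as in Step 4, now stopping at the end of the live phases. The mean of a claim $y$ differs by $(8\sqrt\ell\,h/D)\langle v_y,v_{y^*}\rangle$. By part (a) of the Claim and Lemma 5.2(b), this inner product has conditional second moment at most $4/q$ under $\mathbb Q$. The mean of an auxiliary action differs by at most $8\sqrt\ell\,h/D^3$. Since $Th^2\le\eta^2D^3$,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac T2\Big(\frac{256\,\ell h^2}{D^2q}+\frac{64\,\ell h^2}{D^6}\Big)\le160\eta^2.$$
By Pinsker's inequality, the conclusions of Step 5 hold under $\mathbb P$ with probability at least $0.6$.

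Finally, $n\asymp T/D^3$ and $h\asymp D^{3/2}/(b\sqrt T)$. On (A), the cumulative regret is at least $4\eta D\ell^{3/2}nh=\Omega(Th/D)$, because $\ell^{3/2}\ge D$. On (B), it is at least $Th/(4D)$. Both quantities are $\Omega(\sqrt{DT}/b)$. On (B), the simple regret is at least $p(0)h/D=\Omega(\sqrt{D/T}/b)$. Minimax regret is at least the expected regret under this prior, which proves the lemma. $\square$
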